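\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}

\title{Structured signal recovery from mixed linear measurements:\\
The exact local iteration complexity of alternating minimization without resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

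\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $K$ signals in $\R^n$ from $m$ Gaussian linear measurements, each taken of one signal whose identity is not recorded. Mixed linear regression and max-affine regression are both of this form. The classical algorithm alternates between guessing the labels and refitting by least squares. It converges superlinearly in experiments, but this has been proved only for two components and with fresh samples in every iteration. We remove both restrictions. Run on a single data set, from any point of a neighborhood of constant radius, the algorithm recovers the signals exactly within $\log\log m/\log(4/3)+O(1)$ iterations. This count is sharp up to the additive constant. The worst-case order of convergence is therefore $4/3$, in contrast with the order $3/2$ known under resampling. The upper bound allows arbitrary closed constraints on the signals. For convex constraints, or none, it needs only $1+\varepsilon$ times the number of samples given by the usual Gaussian width threshold for known labels. For nonconvex constraints it needs twice as many. The proof takes the Lipschitz surrogate that Soltanolkotabi used to control sign errors in phase retrieval and makes it uniform over labelings instead of over signals.
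\end{abstract}

\section{Introduction}
Many data sets are well described by a few linear models, but not by one. In the noiseless form of this problem we observe
\begin{equation}\label{meas}
y_r=\ip{a_r}{x_{\ell_r}},\qquad r=1,2,\ldots,m.
\end{equation}
The vectors $a_r\in\R^n$ are known. The signals $x_1,\ldots,x_K\in\R^n$, with $K\ge2$, and the labels $\ell_r\in\{1,\ldots,K\}$ are not. When the labels are drawn independently of the $a_r$, this is \emph{mixed linear regression}. When $\ell_r$ selects the largest of the $K$ inner products, it is \emph{max-affine regression}.

The standard method for both problems is alternating minimization (AM). It assigns every sample to the current estimate that explains it best, and then refits each estimate on the samples assigned to it \cite{MB,YCS14}. When AM succeeds, it typically reaches the exact solution in a handful of iterations. The first guarantees gave only a linear rate of convergence \cite{YCS14,YCS16,GPGR}. Ghosh and Ramchandran \cite{GR} then proved convergence of order $3/2$ for a mixture of two regressions, and Chandrasekher, Pananjady and Thrampoulidis \cite{CPT} showed that $3/2$ is the exact order for the closely related problem of real phase retrieval.

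Both superlinear results concern a modified algorithm, which discards its data after every iteration and draws new samples. The simulations in \cite{GR} indicate that neither this resampling nor the restriction to two components is needed, but a proof has been missing. There is a concrete obstacle. When $m$ is proportional to $n$, least squares reproduces a constant fraction of the error at every mislabeled sample. If the same sample is then labeled again, the fit is biased toward repeating the mistake. Resampling removes this feedback, and a bound that uses only the norm of the estimation error cannot tell it apart from real mistakes.

This paper shows that the feedback is harmless as soon as there are enough samples to solve the problem with known labels. We obtain superlinear convergence and exact termination without resampling, for any fixed number of components, in both models, and with arbitrary prior constraints. Reusing the data does have a price. We construct initial points from which the order of convergence is exactly $4/3$. The results are local, and they concern noiseless Gaussian measurements.

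\section{Alternating between labels and (non)convex least squares}
The pairs $(a_r,\ell_r)$ are independent copies of a pair $(a,\ell)$ from one of two models.
\begin{itemize}
\item \textbf{Mixed model.} Here $a\sim\Nc(0,I_n)$, and $\ell$ is independent of $a$.
\item \textbf{Max-affine model.} Here $a=(1,\tilde a)$ with $\tilde a\sim\Nc(0,I_{n-1})$, and $\ell=\arg\max_k\ip{a}{x_k}$.
\end{itemize}
Prior knowledge about $x_k$ is expressed by a deterministic closed set $\Kc_k\subset\R^n$ that contains it. Given estimates $z^\tau=(z_1^\tau,\ldots,z_K^\tau)$, AM first computes the labels
\begin{equation}\label{label}
\sigma^\tau_r\in
\begin{cases}
\arg\min_k|y_r-\ip{a_r}{z_k^\tau}|&\text{in the mixed model},\\
\arg\max_k\ip{a_r}{z_k^\tau}&\text{in the max-affine model},
\end{cases}
\end{equation}
and then the new estimates
\begin{equation}\label{fit}
z_k^{\tau+1}\in\arg\min_{z\in\Kc_k}\sum_{r:\,\sigma^\tau_r=k}\big(y_r-\ip{a_r}{z}\big)^2,\qquad k=1,\ldots,K.
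\end{equation}
All $m$ samples are used in every iteration. Ties in \eqref{label} may be broken arbitrarily. Ties in \eqref{fit} are broken by a fixed measurable rule that depends only on the function being minimized, such as taking the lexicographically first minimizer of least norm. The existence of minimizers along the trajectories considered below is part of our conclusions.

\section{Measuring the sample cost of each component}
Put $\pi_k=\Prob(\ell=k)$ and $\pi_{\min}=\min_k\pi_k$. We measure the separation of the signals by
\[
\Delta=\min_{k\ne l}\big(\operatorname{Var}\ip{a}{x_k-x_l}\big)^{1/2}.
\]
This is the least distance between two signals in the mixed model, and between two slope vectors in the max-affine model. We assume $\pi_{\min}>0$ and $\Delta>0$. The strength of a constraint is measured as in \cite{CRPW,ALMT,Sol}.

\begin{definition}[Tangent cone and Gaussian width]
The tangent cone $\Cc_k$ is the closure of $\{t(z-x_k):z\in\Kc_k,\ t\ge0\}$. The Gaussian width of $\mathcal T\subset\R^n$ is $\omega(\mathcal T)=\E\sup_{h\in\mathcal T}\ip{g}{h}$, where $g\sim\Nc(0,I_n)$.
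\end{definition}

\begin{definition}[Sample cost]
Let $\Sigma_k=\E[aa^\top\mid\ell=k]$, and let $\Bc^n$ be the Euclidean unit ball. Define
\[
m_k=\omega^2\big((\Sigma_k^{1/2}\Cc_k)\cap\Bc^n\big),\qquad
\chi_k=\begin{cases}1&\text{if $\Kc_k$ is convex},\\2&\text{otherwise}.\end{cases}
\]
\end{definition}

In the mixed model $\Sigma_k=I$. If $\Kc_k$ is also convex, then $m_k$ is, to leading order, the location of the phase transition for recovering $x_k$ from \emph{labeled} Gaussian measurements \cite{ALMT}. Below it, other points of $\Kc_k$ fit those measurements exactly. Component $k$ receives about $\pi_km$ samples, so $\max_k m_k/\pi_k$ is the natural benchmark for $m$.

\section{Examples of constraints}
\begin{itemize}
\item \textbf{No prior knowledge.} For $\Kc_k=\R^n$ we have $n-1\le m_k\le n$ in both models. The benchmark is the counting limit $n/\pi_{\min}$. With fewer than $n$ samples from the rarest component, that component is not determined even by the labeled data.
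\item \textbf{Sparse signals.} In the mixed model, let $x_k$ have $s$ nonzero entries and let $\Kc_k=\{z:\|z\|_1\le\|x_k\|_1\}$. Then \eqref{fit} is a Lasso problem and $m_k\le2s\log(n/s)+2s$ \cite{CRPW}. The benchmark may be far smaller than $n$.
\item \textbf{Nonconvex priors.} One may also take $\Kc_k$ to be a union of subspaces or a set of low-rank matrices. Our guarantee then counts exact solutions of \eqref{fit}, whose computational cost depends on the set.
\end{itemize}

\section{Theoretical results for alternating minimization}
We write $\nm{\cdot}$ for the Euclidean norm and the associated operator norm. With the estimates numbered to match the signals, let $\dist(z,x)=\max_k\nm{z_k-x_k}$.

\subsection{Superlinear convergence with (non)convex constraints}
\begin{theorem}\label{upper}
Consider either model. Let $\varepsilon\in(0,1]$ and assume that
\begin{equation}\label{samples}
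\pi_k m\ge(1+\varepsilon)\chi_km_k\qquad\text{for }k=1,\ldots,K.
\end{equation}
There are constants $c,C>0$, depending only on $\varepsilon$ and $\pi_{\min}$, such that the following holds with probability at least $1-C/\sqrt m$. Simultaneously for all $z^0\in\Kc_1\times\cdots\times\Kc_K$ with $\dist(z^0,x)\le c\Delta$, the iterates \eqref{label}--\eqref{fit} satisfy
\begin{equation}\label{rate}
\dist(z^\tau,x)\le C\Delta\,2^{-(4/3)^\tau}\qquad\text{for all }\tau\ge0,
\end{equation}
and
\begin{equation}\label{stop}
z^\tau=x\qquad\text{for all }\tau\ge\frac{\log\log m}{\log(4/3)}+C.
\end{equation}
\end{theorem}

Without constraints, $(1+\varepsilon)n/\pi_{\min}$ samples suffice in both models, and the leading constant cannot be lowered. In the mixed model with convex constraints, \eqref{samples} likewise matches the phase transition for labeled data. Locally, then, the missing labels cost nothing in the leading term of the sample size.

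The radius of the neighborhood does not shrink with $n$ or $m$, and it does not depend on the norms of the signals. Because the conclusion is uniform in $z^0$, the initial point may be computed from the same data by any method. An infeasible initial point can first be projected onto the constraints, which at most doubles its error. The theorem also shows that AM has no other fixed point in the neighborhood.

\subsection{A matching lower bound}
One might suspect that $4/3$ is an artifact of the proof, since the resampled algorithm has order $3/2$. The next theorem shows that it is not.

\begin{theorem}\label{lower}
Consider the mixed model with $K=2$ and $\Kc_1=\Kc_2=\R^n$. Let $\varepsilon\in(0,1]$ and $\Lambda,c_0>0$, and assume that $(1+\varepsilon)n/\pi_{\min}\le m\le\Lambda n$. There is a constant $C$, depending only on $\varepsilon,\pi_{\min},\Lambda,c_0$, such that with probability at least $1-C/\sqrt m$ some $z^0$ with $\dist(z^0,x)\le c_0\Delta$ produces iterates obeying
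\[
\dist(z^\tau,x)\ge\Delta\,e^{-C(4/3)^\tau}\qquad\text{for all }0\le\tau\le\frac{\log\log m}{\log(4/3)}-C.
\]
\end{theorem}

In this setting the two theorems determine the worst-case number of iterations over a small ball: it is $\log\log m/\log(4/3)+O(1)$. The slow initial point depends on the data. We do not determine the exact order from an initial point chosen independently of the data, where it may well be $3/2$.

Here is an informal account of the two exponents. Call the gap between the true response of a sample and the nearest competing response its \emph{margin}. About $m\delta$ samples have margin below $\delta$, and mislabeling them produces an estimation error of size $\delta^{3/2}$. On fresh data this error upsets margins up to $\delta^{3/2}$. On reused data there are $e^{O(m\delta)}$ such labelings, and the worst of them concentrates a fraction $\delta$ of the squared prediction error on samples of small margin. This upsets margins up to $\delta'$, where $(\delta')^3\approx\delta\cdot\delta^3$. Hence $\delta'\approx\delta^{4/3}$.

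\section{Discussion and prior art}
Yi, Caramanis and Sanghavi gave the first guarantees for AM in the mixed model \cite{YCS14,YCS16}. For $K$ components they use on the order of $Kn/\pi_{\min}$ fresh samples per iteration, and reach the exact solution in logarithmically many iterations. The work closest to ours is \cite{GR}. It treats $K=2$ with resampling. Its bound of order $3/2$ starts from a radius of order $\Delta/\log m$ and holds until the error is about $\sqrt{\log m/m}$, after which a linear rate is used. It also states a quadratic bound for errors above order $n/m$. The two-sided analysis in \cite{CPT} covers random initialization and noise, and it too relies on fresh samples.

Without resampling, linear convergence of AM is known for phase retrieval \cite{Wal} and for max-affine regression \cite{GPGR}. The sample size in \cite{GPGR} is cubic in $1/\pi_{\min}$. Theorem \ref{upper} lowers it to the counting limit and makes the rate superlinear. On the other hand, \cite{GPGR} allows noise and gives an explicit radius, while we do not track how the radius depends on $\varepsilon$ and $\pi_{\min}$. State evolution for iterations that solve an optimization problem at each step, on reused data, is developed in \cite{CCPV}. We are not aware of a derivation of exact termination from that theory.

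Other algorithms have been studied for the same models. Local analyses of EM include \cite{BWY,KC}, and its superlinear behavior for two components is examined in \cite{LH}. Shen and Sanghavi \cite{SS} give a superlinear bound for iteratively trimmed least squares, with on the order of $n\log\log n/\pi_{\min}$ samples. That method is given a trimming fraction and leaves part of each component unused, whereas AM must label every sample. Zilber and Nadler \cite{ZN} report empirical recovery close to the counting limit with a reweighting method.

Our argument is built on Soltanolkotabi's analysis of projected gradient descent for phase retrieval \cite{Sol}. There, the measurements of the true signal are treated as thresholds that are independent of the remaining Gaussian directions. The energy of the sign errors is dominated by a Lipschitz function of a Gaussian vector, and this function is controlled uniformly over a cone by an argument that goes back to Schechtman \cite{Sch,Ver}. We take from \cite{Sol} this treatment of thresholds, the Lipschitz surrogate, and the use of one tangent cone for convex and nonconvex constraints at the price of a factor of two.

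Uniformity over a cone of squared width $m_k$ yields a contraction factor of order $\sqrt{m_k/m}$, which does not improve as the iterates converge. We instead make the surrogate uniform over the labelings of small energy. This family is determined by the thresholds alone, and its entropy shrinks with the error. To use it we must first subtract the effect of each sample on its own fitted value. That correction is analogous to the Onsager term in message passing \cite{DMM} and to the leave-one-out formulas of high-dimensional regression \cite{EBBLY}. Here it comes from rotation invariance, so it needs no smoothness or convexity of the constraint.

\section{Proofs}
By scaling we assume $\Delta=1$, and we set $\eta=\varepsilon/100$. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and $\pi_{\min}$ and may change from line to line. Note that $K\le1/\pi_{\min}$. We may assume that $m$ exceeds any such constant. The matrix with rows $a_r^\top$ is $A$, and $I_k=\{r:\ell_r=k\}$. A subscript $D$ restricts a vector or matrix to the rows in $D$. Restricted vectors are extended by zero when necessary. Section \ref{secupper} proves Theorem \ref{upper}, and Section \ref{seclower} proves Theorem \ref{lower}.

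\subsection{Formulas for labelings, margins and energies}
Let $\Vc$ be the span of the signals, together with the first coordinate vector in the max-affine model. Its dimension is at most $K+1$. Write $a_r=b_r+g_r$ with $b_r\in\Vc$ and $g_r\in\Vc^\perp$. We call $(b_r,\ell_r)_{r\le m}$ the \emph{visible data}. The $g_r$ are standard Gaussian vectors of $\Vc^\perp$, independent of each other and of the visible data. Define the margin and the envelope of a sample by
\[
w_r=\min_{k\ne\ell_r}|\ip{b_r}{x_{\ell_r}-x_k}|,\qquad q_r=1+\nm{b_r}.
\]
For a labeling $\sigma\in\{1,\ldots,K\}^m$, define its error set, error vector and energy by
\[
F=\{r:\sigma_r\ne\ell_r\},\qquad e_r=\ip{b_r}{x_{\ell_r}-x_{\sigma_r}},\qquad\Ec(\sigma)=\nm e/\sqrt m.
\]
These depend only on $\sigma$ and the visible data. The vector $e$ vanishes off $F$, and $|e_r|\ge w_r$ on $F$. Put
\[
e^{(k)}_r=e_r\one\{\sigma_r=k\},\qquad\Ac(\delta)=\{\sigma:\Ec(\sigma)\le\delta^{3/2}\}.
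\]
The fit \eqref{fit} to the labeling $\sigma$ is $x_k+h_k$, where
\begin{equation}\label{hk}
h_k\in\arg\min_{h\in\Kc_k-x_k}\nm{e_S-A_Sh},\qquad S=\{r:\sigma_r=k\}.
\end{equation}
Conversely, if \eqref{label} produces $\sigma$ from estimates $z$, then
\begin{equation}\label{flip}
|e_r|\le|\ip{a_r}{z_{\ell_r}-x_{\ell_r}}|+|\ip{a_r}{z_{\sigma_r}-x_{\sigma_r}}|.
\end{equation}
To see this, call the two inner products $u$ and $u'$. The rule for the mixed model gives $|e_r-u'|\le|u|$. The rule for the max-affine model gives $0\le e_r\le u'-u$.

\subsection{Concentration and counting bounds}
We use Gaussian concentration in the form $\Prob(f(g)>\E f(g)+t)\le e^{-t^2/2}$ for $1$-Lipschitz $f$. We also use the following form of Gordon's comparison theorem \cite{Gor85,Gor88}; see also \cite{TOH}.

\begin{lemma}[Gordon]\label{gordon}
Let $G\in\R^{N\times n'}$, $g\in\R^N$ and $g'\in\R^{n'}$ have independent standard normal entries. Let $\mathcal X$ be a compact metric space, and let $\varphi:\mathcal X\to\R^{n'}$ and $\psi:\mathcal X\times\mathbb S^{N-1}\to\R$ be continuous. Then
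\[
\Prob\Big(\min_{p\in\mathcal X}\max_{\nm v=1}\,v^\top G\varphi(p)+\psi(p,v)<0\Big)
\le2\,\Prob\Big(\min_{p\in\mathcal X}\max_{\nm v=1}\,\nm{\varphi(p)}\ip vg+\ip{g'}{\varphi(p)}+\psi(p,v)\le0\Big).
\]
\end{lemma}

The next lemma collects routine facts, and is proved in Appendix \ref{app}. Define
\[
Y_r(\delta)=q_r^2\exp\Big(-\frac{w_r^2}{2\delta^2q_r^2}\Big).
\]

\begin{lemma}\label{prelim}
Each $\Sigma_k$ preserves $\Vc$, is the identity on $\Vc^\perp$, and has eigenvalues in $[c,C]$. There is an event $\Omega$, determined by the visible data and of probability at least $1-C/\sqrt m$, on which:
\begin{enumerate}
\item[(a)] $\sum_rY_r(\delta)\le Cm\delta$ for all $\delta\in[m^{-1/2},1]$;
\item[(b)] for every $k$, the number $|I_k|/(\pi_km)$ is within $\eta/10$ of $1$, and the operator $(\pi_km)^{-1}\sum_{r\in I_k}\Sigma_k^{-1/2}b_rb_r^\top\Sigma_k^{-1/2}$ is within $\eta/10$ of the identity on $\Vc$;
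\item[(c)] $\min_rw_r\ge m^{-3/2}$.
\end{enumerate}
Moreover, given visible data in $\Omega$, with probability at least $1-Ke^{-m/2}$,
\begin{equation}\label{opnorm}
\nm{Ah}\le C\sqrt m\,\nm h\qquad\text{for all }h\in\Cc_1\cup\cdots\cup\Cc_K.
\end{equation}
\end{lemma}

Part (a) implies that labelings of small energy make few mistakes, and that there are few such labelings.

\begin{lemma}\label{count}
On $\Omega$, for every $\delta\in[m^{-1/2},1]$ and every set $D$ of samples,
\begin{equation}\label{qD}
\sqrt{|D|}\le\nm{q_D}\le C\sqrt{m\delta}+\nm{w_D}/\delta.
\end{equation}
Furthermore, $|\Ac(\delta)|\le e^{C_1m\delta}$ for a constant $C_1$.
\end{lemma}
\begin{proof}
If $w_r\le\delta q_r$ then $q_r^2\le2Y_r(\delta)$. Otherwise $q_r^2\le w_r^2/\delta^2$. Summing over $D$ gives \eqref{qD}. Since $e^{-w_r^2/(2\delta^2)}\le Y_r(\delta)$, we also have
\[
|\Ac(\delta)|\le\sum_\sigma\exp\Big(\frac{m\delta^3-m\Ec(\sigma)^2}{2\delta^2}\Big)
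\le e^{m\delta/2}\prod_{r=1}^m\big(1+KY_r(\delta)\big)\le e^{C_1m\delta}.\qedhere
\]
\end{proof}

\subsection{Convergence analysis for alternating minimization}\label{secupper}
The key lemma below says that, apart from a multiple of the error vector itself, the prediction error puts little energy on samples of small margin. We first deduce Theorem \ref{upper} from it, and then prove it in Sections \ref{secone} and \ref{seckey}.

\begin{lemma}[Key lemma]\label{key}
There is a constant $\delta_*>0$ such that, given visible data in $\Omega$, the following holds with probability at least $1-C/m$. For all $\delta\in[m^{-1/2},\delta_*]$, all $\sigma\in\Ac(\delta)$ and all $k$, the problem \eqref{hk} has a solution,
\begin{equation}\label{stable}
\nm{h_k}\le C\nm{e^{(k)}}/\sqrt m,
\end{equation}
and there is a number $\kappa_k$ with $|\kappa_k|\le1-\eta$ such that
\begin{equation}\label{keyeq}
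\nm{(Ah_k-\kappa_ke^{(k)})_D}\le C\,\Ec(\sigma)\big(\sqrt{m\delta}+\nm{w_D}/\delta\big)\qquad\text{for every set }D.
\end{equation}
\end{lemma}

Work on the intersection of the events in Lemmas \ref{prelim} and \ref{key}. Let $\sigma$ have energy $\Ec\le\delta_*^{3/2}$, and put $\delta=\max(\Ec^{2/3},m^{-1/2})$. Let $\sigma^+$ be the labeling produced from the fit to $\sigma$, with error set $F^+$ and error vector $e^+$. Write $v_k=Ah_k-\kappa_ke^{(k)}$.

Consider $r\in F^+$, and put $k=\ell_r$ and $l=\sigma_r^+$. We have $e_r^{(k)}=0$, because $\sigma_r=k$ means that $\sigma$ labels $r$ correctly. Also $e_r^{(l)}$ equals $e_r^+$ if $\sigma_r=l$, and is zero otherwise. Thus \eqref{flip} gives
\[
|e_r^+|\le|(v_k)_r|+|(v_l)_r|+(1-\eta)|e_r^+|.
\]
The last term is the feedback of the sample on itself, and it can be moved to the left side. Apply \eqref{keyeq} with $D=F^+$ and use $\nm{w_{F^+}}\le\nm{e^+}$ to obtain
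\[
\eta\nm{e^+}\le C\Ec\big(\sqrt{m\delta}+\nm{e^+}/\delta\big).
\]
Now $\Ec/\delta\le\sqrt{\delta_*}$. After decreasing $\delta_*$, the second term on the right is at most $\eta\nm{e^+}/2$. We conclude that
\begin{equation}\label{contract}
\Ec(\sigma^+)\le C_0\,\Ec(\sigma)\max\big(\Ec(\sigma)^{1/3},m^{-1/4}\big)\qquad\text{whenever }\Ec(\sigma)\le\delta_*^{3/2}.
\end{equation}
In addition, by \eqref{flip} and \eqref{opnorm}, a labeling $\sigma$ produced from any feasible $z$ satisfies
\begin{equation}\label{start}
\Ec(\sigma)\le C\dist(z,x).
\end{equation}

Enlarge $C_0$ so that $C_0^{-3}\le\delta_*^{3/2}$. Put $R_\tau=C_0^{-3}2^{-(4/3)^{\tau+8}}$, so that $R_{\tau+1}=C_0R_\tau^{4/3}$. By \eqref{start}, a small enough initial radius ensures $\Ec(\sigma^0)\le R_0$. Let $\tau_*$ be the first index with $R_{\tau_*}<m^{-3/4}$. Then $\tau_*\le\log\log m/\log(4/3)+C$, and \eqref{contract} gives $\Ec(\sigma^\tau)\le R_\tau$ for all $\tau\le\tau_*$.

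From then on, each iteration multiplies the energy by at most $C_0m^{-1/4}\le m^{-1/5}$. Seven more iterations bring it below $m^{-2}$. By Lemma \ref{prelim}(c), every incorrect labeling has energy at least $m^{-2}$. Hence $\sigma^\tau=\ell$ for all $\tau\ge\tau_*+7$. Together these bounds show that $\Ec(\sigma^\tau)\le C_0^{-3}2^{-(4/3)^{\tau+1}}$ for every $\tau$. Finally, \eqref{stable} gives $\dist(z^{\tau+1},x)\le C\Ec(\sigma^\tau)$. This proves \eqref{rate} and \eqref{stop}.\qed

\subsubsection{The fit to one fixed labeling}\label{secone}
\begin{lemma}\label{single}
There are constants $\delta_1,c_1>0$ with the following property. Condition on visible data in $\Omega$, and fix $\sigma\in\Ac(\delta_1)$ and $k$. On an extension of the probability space there is a vector $\xi\sim\Nc(0,I_m)$ such that, with probability at least $1-Ce^{-c_1m}$, the problem \eqref{hk} has a solution, \eqref{stable} holds, and for some $|\kappa|\le1-\eta$,
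\begin{equation}\label{pointwise}
|\ip{a_r}{h_k}-\kappa e_r^{(k)}|\le C\,\Ec(\sigma)\,(q_r+|\xi_r|)\qquad\text{for all }r.
\end{equation}
\end{lemma}

\begin{proof}
Replace $a_r$ by $\Sigma_k^{-1/2}a_r$ and $h$ by $\Sigma_k^{1/2}h$. This preserves $\ip{a_r}h$ and $g_r$, and changes $\nm{b_r}$ and $\nm h$ by bounded factors. Put $\Cc=\Sigma_k^{1/2}\Cc_k$, $S=\{r:\sigma_r=k\}$, $N=|S|$ and $\rho=m_k/N$. In orthonormal bases of $\Vc$ and $\Vc^\perp$ write $h=(h',h'')$ and $A_S=[B\ \ G]$. The matrix $B$ is fixed, and $G$ is standard Gaussian. Within this proof $e$ stands for $e_S$. Let $\hat e=e/\nm e$ if $e\ne0$, and otherwise let $\hat e$ be a unit vector orthogonal to the columns of $B$.

By \eqref{qD}, $|F|\le\nm{q_F}^2\le Cm\delta_1$. The sets $S$ and $I_k$ differ only within $F$, and $e$ is supported in $F$. For small $\delta_1$, Lemma \ref{prelim}(b) therefore gives
\begin{equation}\label{gram}
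N\ge(1-\eta)\pi_km,\qquad\nm{B^\top B/N-I}\le\eta,\qquad\nm{B^\top\hat e}\le\eta\sqrt N.
\end{equation}
Together with \eqref{samples}, this yields $\chi_k\rho\le1/((1+\varepsilon)(1-\eta))\le1-49\eta$.

\medskip\noindent\textbf{Step 1: the fit cannot align with the error.}
We claim that, with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{escape}
\nm{A_Sh-t\hat e}\ge(1-4\eta)\sqrt{N\nm h^2+t^2}-\sqrt{\rho N}\,\nm h\qquad\text{for all }h\in\Cc,\ t\in\R.
\end{equation}
By homogeneity it suffices to consider $\mathcal X=\{(h,t):h\in\Cc,\ N\nm h^2+t^2=1\}$. Apply Lemma \ref{gordon} with $\varphi(h,t)=h''$ and $\psi=\ip v{Bh'-t\hat e}+\sqrt{m_k}\nm h-(1-4\eta)$. The maximum over $v$ in the comparison process is
\begin{equation}\label{aux}
\big\|\nm{h''}g+Bh'-t\hat e\big\|+\ip{g'}{h''}+\sqrt{m_k}\nm h-(1-4\eta).
\end{equation}
By \eqref{gram}, the Gram matrix of $[B/\sqrt N\ \ \hat e]$ is within $2\eta$ of the identity. This matrix has at most $K+2$ columns. So, with probability at least $1-Ce^{-cm}$, the Gram matrix of $[g/\sqrt N\ \ B/\sqrt N\ \ \hat e]$ is within $3\eta$ of the identity. The first term of \eqref{aux} is then at least $\sqrt{1-3\eta}\ge1-2\eta$.

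Next, $\sup_{h\in\Cc\cap\Bc^n}\ip{-g'}{h''}$ is $1$-Lipschitz in $g'$, and has mean at most $\sqrt{m_k}$ by Jensen's inequality. It is at most $\sqrt{m_k}+\eta\sqrt N$ with probability at least $1-e^{-cm}$. The two middle terms of \eqref{aux} then sum to at least $-\eta$. Thus \eqref{aux} is at least $\eta$ on $\mathcal X$, which proves \eqref{escape}.

Assume \eqref{escape}. Since $\sqrt\rho\le1-24\eta$, taking $t=0$ gives $\nm{A_Sh}\ge20\eta\sqrt N\nm h$ on $\Cc$. Hence the minimum in \eqref{hk} is attained. Write $u=A_Sh_k$. Because $h=0$ is feasible,
\begin{equation}\label{basic}
\nm u^2\le\chi_k\ip ue.
\end{equation}
For $\chi_k=2$ this is the inequality $\nm{e-u}\le\nm e$. For convex $\Kc_k$ it is the optimality condition $\ip{e-u}{u}\ge0$. In particular $\nm u\le2\nm e$, which proves \eqref{stable}. If $e=0$ then $h_k=0$ and the lemma follows, so assume $e\ne0$.

By the Cauchy--Schwarz inequality, the right side of \eqref{escape} is at least $|t|\sqrt{(1-4\eta)^2-\rho}$. If $u\ne0$, take $h=h_k$ and $t=\nm u^2/\ip u{\hat e}$, for which $\nm{u-t\hat e}^2=t^2-\nm u^2$. This gives $\ip u{\hat e}^2\le(\rho+8\eta)\nm u^2$, which is also true for $u=0$. Combining it with \eqref{basic}, we obtain
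\begin{equation}\label{kappa0}
0\le\kappa_0:=\frac{\ip ue}{\nm e^2}\le\chi_k(\rho+8\eta)\le1-33\eta.
\end{equation}

\noindent\textbf{Step 2: the rest of the fit has a Gaussian direction.}
Define $h_k=0$ when \eqref{hk} has no solution, so that $u$ is always defined. Let $\Mc\subset\R^S$ be the span of $e$ and the columns of $B$, and let $P$ be the orthogonal projection onto $\Mc^\perp$. Suppose that an orthogonal map $O$ fixes $\Mc$ pointwise. Replacing $G$ by $OG$ preserves the law of $G$ and the function minimized in \eqref{hk}. It therefore preserves $h_k$ and sends $u$ to $Ou$. So the law of $Pu$ is rotation invariant in $\Mc^\perp$.

Take the direction of $Pu$, or an independent uniform direction if $Pu=0$. Give it an independent chi-distributed length, and add an independent standard Gaussian vector of $\Mc$. This produces $\xi_S\sim\Nc(0,I_N)$ with $Pu=\gamma P\xi_S$ for some $\gamma\ge0$. For $r\notin S$ put $\xi_r=\ip{g_r}{h_k''}/\nm{h_k''}$, or use a new standard normal variable if $h_k''=0$. The rows outside $S$ are independent of $G$, so $\xi\sim\Nc(0,I_m)$.

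With probability at least $1-Ce^{-cm}$ we have \eqref{escape}, $\nm{P\xi_S}\ge\sqrt N/2$ and $\nm{(I-P)\xi_S}\le\eta\sqrt N$. Then $\gamma\le4\nm e/\sqrt N$. The vector $u-\gamma\xi_S$ lies in $\Mc$ and has norm at most $(2+4\eta)\nm e\le3\nm e$. The least singular value of $[B/\sqrt N\ \ \hat e]$ is at least $1/2$, so we can write
\[
u=\kappa e+B\alpha+\gamma\xi_S,\qquad\nm\alpha\le6\nm e/\sqrt N.
\]
Taking the inner product with $e$ and using \eqref{gram} gives $|\kappa-\kappa_0|\le6\eta+4\eta$. By \eqref{kappa0}, $|\kappa|\le1-\eta$. This proves \eqref{pointwise} for $r\in S$. For $r\notin S$ we have $e_r^{(k)}=0$ and $|\ip{a_r}{h_k}|\le\nm{h_k}(\nm{b_r}+|\xi_r|)$, so \eqref{pointwise} follows from \eqref{stable}.
\end{proof}

\subsubsection{Proof of the key lemma (Lemma \ref{key})}\label{seckey}
Choose $\delta_*$ with $2\delta_*\le\min(1,\delta_1,c_1/(2C_1))$. Fix a power of two $\delta\in[m^{-1/2},2\delta_*]$. Our surrogate is the norm of a soft-thresholded vector,
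\[
f(\xi)=\Big(\sum_{r=1}^m\big(|\xi_r|-w_r/\delta\big)_+^2\Big)^{1/2}.
\]
Given the visible data, $f$ is a fixed $1$-Lipschitz function. It satisfies
\begin{equation}\label{xiD}
\nm{\xi_D}\le f(\xi)+\nm{w_D}/\delta\qquad\text{for every set }D.
\end{equation}
For a standard normal $Z$ and $\beta\ge0$ we have $\E(|Z|-\beta)_+^2\le e^{-\beta^2/2}$. Hence $\E f(\xi)^2\le\sum_rY_r(\delta)\le Cm\delta$ for $\xi\sim\Nc(0,I_m)$. By Gaussian concentration, with a larger constant $C$,
\[
\Prob\big(f(\xi)>C\sqrt{m\delta}\big)\le e^{-(C_1+1)m\delta}.
\]
The family $\Ac(\delta)$ is also fixed by the visible data, and has at most $e^{C_1m\delta}$ members. Apply Lemma \ref{single} and the last display to each $\sigma\in\Ac(\delta)$ and each $k$. The probability that any of these applications fails is at most $Ke^{-m\delta}+Ce^{-c_1m/2}$. If none fails, then \eqref{pointwise}, \eqref{qD} and \eqref{xiD} give \eqref{keyeq}.

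The failure probabilities over the $O(\log m)$ values of $\delta$ sum to at most $C/m$. For a general $\delta\in[m^{-1/2},\delta_*]$, round it up to a power of two.\qed

\subsection{Construction of a slowly converging trajectory}\label{seclower}
We now prove Theorem \ref{lower}. Constants may also depend on $\Lambda$. Unconstrained AM in the mixed model commutes with rotations, and with a common translation of the signals and the estimates. We may therefore assume $x_1=(1,0,\ldots,0)$ and $x_2=0$. Then $b_r$ is a standard normal scalar, $w_r=|b_r|$, and $A=[b\ \ G]$. We work on the events of Section \ref{secupper}.

On $\Omega$ we have $|I_k|\ge(1+\varepsilon/2)n$. By the standard bounds for Gaussian matrices \cite{Ver}, outside an event of probability $Ce^{-cm}$ all singular values of $A_{I_1}$ and $A_{I_2}$ lie in $[c\sqrt m,C\sqrt m]$. The failure probabilities below refer to failure together with this event.

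We will choose a chain of target error sets backward in time, and then show that AM follows the chain forward.

\subsubsection{One-sided labelings}
Let $(I,I')$ be $(I_1,I_2)$ or $(I_2,I_1)$. Consider a labeling in $\Ac(\delta_*)$ whose error set $F$ is contained in $I$. The component of $I$ is fitted on correct samples only, so it is recovered exactly by \eqref{stable}. Up to sign, the error $h$ of the other component minimizes $\nm{A_{I'}h}^2+\nm{b_F-A_Fh}^2$. Put
\[
u=A_{I'}h,\qquad d=b_F-A_Fh.
\]

In the next labeling, a sample $r\in I$ has residual zero under its own component and $|b_r-\ip{a_r}h|$ under the other. For fixed labels, $F$ and $r$, the quantity $b_r-\ip{a_r}h$ is a rational function of $A$. It is not identically zero, since scaling up the rows in $I'$ sends $h$ to zero. So almost surely none of these finitely many functions vanishes, and all of $I$ is labeled correctly. The next error set $F'$ is thus contained in $I'$, and
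\begin{equation}\label{threshold}
\{r\in I':|u_r|>|b_r|\}\subset F'\subset\{r\in I':|u_r|\ge|b_r|\}.
\end{equation}

Write $A_{I'}(A_{I'}^\top A_{I'})^{-1}=[p\ \ Q]$, where $p$ is the first column, and let $H=QG_I^\top$. The normal equations $A_{I'}^\top A_{I'}h=A_F^\top d$ give
\begin{equation}\label{normal}
u=Hd+\ip{b_F}{d}\,p.
\end{equation}
We have $\nm p\le C/\sqrt m$, the singular values of $Q$ lie in $[c/\sqrt m,C/\sqrt m]$, and $Q^\top b_{I'}=0$. Given the visible data, $Q$ is independent of $G_I$. Moreover, $OQ$ has the same law as $Q$ for every orthogonal $O$ that fixes $b_{I'}$.

With probability at least $1-C/m$, for both choices of $(I,I')$ and all $1\le s\le m$, the submatrices of $H$ satisfy
\begin{equation}\label{sparse}
\nm{H_{D',D}}\le C\sqrt{\frac sm\log\frac{em}s}\qquad\text{whenever }D'\subset I',\ D\subset I,\ |D'|,|D|\le s.
\end{equation}
Indeed, given $A_{I'}$, a bilinear form of $H$ in two fixed unit vectors is a centered Gaussian of variance at most $C/m$. For integer $s$, the choices of two supports and of points in $1/4$-nets of their unit spheres number at most $(9em/s)^{2s}$. A union bound gives failure probability at most $m^{-2}$ for each $s$.

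\subsubsection{Choosing the target sets}
We use two small constants. First $\theta\in(0,1)$ is chosen, and then $\delta_0$ is chosen small in terms of $\theta$ and $c_0$. Until the last paragraph of the proof, the constants $c,C$ in our norm and cardinality bounds depend on neither. Put $\delta_{\tau+1}=\theta\delta_\tau^{4/3}$ and $L_\tau=\log(1/\delta_\tau)$. Let $T$ be the last index with $\delta_T\ge m^{-1/4}$. Let $I^\tau$ be $I_1$ for even $\tau$ and $I_2$ for odd $\tau$, and define
\[
J_\tau=\{r\in I^\tau:\delta_\tau\le b_r\le2\delta_\tau\}.
\]
By Chernoff's bound, $cm\delta_\tau\le|J_\tau|\le Cm\delta_\tau$ for all $\tau\le T$ with probability at least $1-C/m$. We condition on visible data in $\Omega$ with this property.

For a given $\tau<T$ we write $\delta,L,I,J$ for the objects with index $\tau$, and $\delta',L',I',J'$ for those with index $\tau+1$. Call a set $D\subset I'$ \emph{small} if $|D|\le s_0:=m\delta^{4/3}L$.

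\begin{lemma}\label{plant}
With probability at least $1-C/m$, the following holds for all $\tau<T$. For every nonempty $U'\subset J'$ there are a set $U\subset J$ with $|U|\ge|J|/3$ and a number $\lambda\ge c\delta^2/\sqrt{\delta'}$ such that
\[
\nm{(Hb_U-\lambda\one_{U'})_D}\le C\sqrt m\,\delta^{13/6}L\qquad\text{for every small }D.
\]
\end{lemma}

\begin{proof}
There are at most $e^{2s_0L}$ small sets. By Gaussian concentration, a centered Gaussian vector $\zeta$ with covariance at most the identity satisfies, with probability at least $1-e^{-s_0L}$,
\begin{equation}\label{smallsets}
\nm{\zeta_D}\le4\sqrt{s_0L}=4\sqrt m\,\delta^{2/3}L\qquad\text{for every small }D.
\end{equation}

Fix $U'$, and let $\phi$ be the projection of $\one_{U'}$ onto $b_{I'}^\perp$. Since $\nm{b_{I'}}\ge c\sqrt m$,
\begin{equation}\label{phi}
\nm{\phi-\one_{U'}}\le C\delta'|U'|/\sqrt m\le\tfrac12\sqrt{|U'|}.
\end{equation}
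Put $v=Q^\top\phi$ and $\hat v=v/\nm v$. The range of $Q$ is a uniformly random subspace of $b_{I'}^\perp$ of dimension $n-1\ge cm$. With probability at least $1-Ce^{-cm}$, the projection of $\phi$ onto it has norm at least $c\nm\phi$. Then $c\nm\phi/\sqrt m\le\nm v\le C\nm\phi/\sqrt m$. Define
\[
U=\{r\in J:\ip{g_r}{\hat v}>0\},\qquad\mu=\sum_{r\in J}b_r\ip{g_r}{\hat v}_+.
\]
Given $A_{I'}$, these inner products are independent standard normals. With probability at least $1-Ce^{-cm\delta}$ we therefore have $|U|\ge|J|/3$ and $cm\delta^2\le\mu\le Cm\delta^2$.

Write $\sum_{r\in U}b_rg_r=\mu\hat v+\tilde g$. Given $A_{I'}$ and the inner products above, $\tilde g$ is a centered Gaussian vector with covariance at most $\nm{b_U}^2\le Cm\delta^3$ times the identity. Since $\ip{Q\hat v}\phi=\nm v$, we can also write $Q\hat v=(\nm v/\nm\phi^2)\phi+\nu$, where $\nu$ is orthogonal to $\phi$ and $b_{I'}$, and $\nm\nu\le C/\sqrt m$. Put $\lambda=\mu\nm v/\nm\phi^2$. Then
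\[
Hb_U-\lambda\one_{U'}=\lambda(\phi-\one_{U'})+\mu\nu+Q\tilde g.
\]
The number $\lambda$ lies between constant multiples of $\delta^2\sqrt{m/|U'|}$, so $\lambda\ge c\delta^2/\sqrt{\delta'}$. We bound the three terms on the right.
\begin{itemize}
\item By \eqref{phi}, the first has norm at most $C\delta^2\delta'\sqrt{|U'|}\le C\sqrt m\,\delta^3$.
\item The law of $\nu$ is rotation invariant in $\{\phi,b_{I'}\}^\perp$. As in the proof of Lemma \ref{single}, $\nu$ is a multiple of a standard Gaussian vector of this subspace, and the factor is at most $C/m$ with probability at least $1-Ce^{-cm}$. By \eqref{smallsets}, $\nm{\mu\nu_D}\le C\sqrt m\,\delta^{8/3}L$.
\item The conditional covariance of $Q\tilde g$ is at most $C\delta^3$ times the identity. By \eqref{smallsets}, $\nm{(Q\tilde g)_D}\le C\sqrt m\,\delta^{13/6}L$.
\end{itemize}
For one $U'$ the failure probability is at most $Ce^{-cm\delta}+2e^{-m\delta^{4/3}L^2}$. There are at most $e^{Cm\delta^{4/3}}$ choices of $U'$. If $\delta_0$ is small, the total is at most $Ce^{-m\delta^{4/3}}\le Ce^{-m^{2/3}}$. Summing over $\tau$ completes the proof.
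\end{proof}

Set $U_T=J_T$. For $\tau=T-1,\ldots,0$, let $U_\tau$ be the set that Lemma \ref{plant} assigns to $U'=U_{\tau+1}$. Since $\delta^2/\sqrt{\delta'}=\theta^{-3/2}\delta'$, we can and do choose $\theta$ so small that always
\begin{equation}\label{signal}
\eta\lambda\ge4\delta'.
\end{equation}

\subsubsection{The iterates follow the target sets}
Let $z^0$ be the fit to the labeling with error set $F_0=U_0$. By \eqref{stable}, $\dist(z^0,x)\le C\delta_0^{3/2}\le c_0$. Run AM from $z^0$, and let $F_{\tau+1}$ be the error set of $\sigma^\tau$. We prove by induction that, for $0\le\tau\le T$,
\begin{equation}\label{induct}
F_\tau\subset I^\tau\qquad\text{and}\qquad\nm{b_{F_\tau}-b_{U_\tau}}\le\sqrt m\,\delta_\tau^{3/2}L_\tau^{-3}.
\end{equation}
This is trivial for $\tau=0$. Assume it for some $\tau<T$, and use the primed notation for $F$ and $U$ as well.

The hypothesis gives $\nm{b_F}\le C\sqrt m\,\delta^{3/2}$, so the labeling lies in $\Ac(C\delta)\subset\Ac(\delta_*)$. It is one-sided, and hence $F'\subset I'$. By \eqref{contract}, $\nm{b_{F'}}\le C\sqrt m\,\delta^2$. Applying \eqref{qD} at the scales $\delta$, $\delta/L^2$ and $\delta^{4/3}$, all of which exceed $m^{-1/2}$, we get
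\[
|F|\le Cm\delta,\qquad|F\triangle U|\le Cm\delta/L^2,\qquad|F'|\le Cm\delta^{4/3}.
\]
In particular $D=F'\cup U'$ is small. Since $s_0\le m\delta/L^2$, the bound \eqref{sparse} gives
\[
\nm{H_{D,F}}\le C\sqrt{\delta L},\qquad\nm{H_{D,F\triangle U}}\le C\sqrt{\delta/L}.
\]
Next, apply \eqref{keyeq} to the set $F$. It shows that
\[
d=(1-\kappa)b_F+\tilde d,\qquad\eta\le1-\kappa\le2,\qquad\nm{\tilde d}\le C\sqrt m\,\delta^2,
\]
with $\tilde d$ supported in $F$. By \eqref{normal}, the vector $\tilde u=u-(1-\kappa)\lambda\one_{U'}$ equals
\[
(1-\kappa)(Hb_U-\lambda\one_{U'})+(1-\kappa)H(b_F-b_U)+H\tilde d+\ip{b_F}d\,p.
\]
Bounding these four terms in order,
\begin{equation}\label{remainder}
\nm{\tilde u_D}\le C\sqrt m\,\big(\delta^{13/6}L+\delta^2L^{-7/2}+\delta^{5/2}L^{1/2}+\delta^3\big)\le C\sqrt m\,\delta^2L^{-7/2}.
\end{equation}

We now use \eqref{threshold}. If $r\in F'\setminus U'$, then $|b_r|\le|u_r|=|\tilde u_r|$. If $r\in U'\setminus F'$, then $|u_r|\le|b_r|\le2\delta'$, and \eqref{signal} gives $|\tilde u_r|\ge2\delta'\ge|b_r|$. Therefore $\nm{b_{F'}-b_{U'}}\le\nm{\tilde u_D}$. For small $\delta_0$ we have $L'\le2L$, so the bound required by \eqref{induct} at step $\tau+1$ is at least $\sqrt m\,\theta^{3/2}\delta^2/(8L^3)$. This exceeds the right side of \eqref{remainder} once $\delta_0$ is small in terms of $\theta$. The induction is complete.

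Since $|U_\tau|\ge|J_\tau|/3$, we have $\nm{b_{U_\tau}}\ge c\sqrt m\,\delta_\tau^{3/2}$. By \eqref{induct} and \eqref{start},
\[
\dist(z^\tau,x)\ge c\,\Ec(\sigma^\tau)\ge c\,\delta_{\tau+1}^{3/2}\qquad\text{for all }\tau<T.
\]
Finally, $L_\tau+3\log(1/\theta)=(4/3)^\tau\big(L_0+3\log(1/\theta)\big)$. With $C$ now depending on $\theta$ and $\delta_0$, this gives $\delta_\tau\ge e^{-C(4/3)^\tau}$ and $T\ge\log\log m/\log(4/3)-C$. Theorem \ref{lower} follows.\qed

\appendix
\section{Proof of the preliminary lemma (Lemma \ref{prelim})}\label{app}

\subsection{The conditional second moments}
The block structure of $\Sigma_k$ follows from the independence of $g_r$ and $(b_r,\ell_r)$. Since $\E aa^\top=I$, we have $\Sigma_k\preceq I/\pi_k$.

For a unit vector $\alpha$, the variable $\ip a\alpha$ is normal, possibly degenerate, with second moment one. Either its standard deviation or the absolute value of its mean is at least $1/\sqrt2$. In both cases $\Prob(|\ip a\alpha|\le t)\le Ct$ for $t\le1/2$. Take $t$ to be a small multiple of $\pi_k$, so that this probability is at most $\pi_k/2$. Then $\alpha^\top\Sigma_k\alpha\ge t^2/2$.

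\subsection{The event $\Omega$}
Since $\Delta=1$, for each pair $k\ne l$ we have $|\ip{b_r}{x_k-x_l}|\ge|Z+\beta|$. Here $\beta$ is a constant, and $Z$ is the coordinate of the Gaussian part of $b_r$ along a unit vector. Both $Y_r(\delta)$ and $Y_r(\delta)^2$ are therefore bounded by a sum of at most $K^2$ terms of the form
\[
q_r^4\exp\Big(-\frac{(Z+\beta)^2}{2\delta^2q_r^2}\Big).
\]
The Gaussian part of $b_r$ has dimension at most $K$. On the shell $j\le q_r<j+1$ its density is at most $Ce^{-cj^2}$. Integrating the exponential factor over $Z$ gives at most $\sqrt{2\pi}\,\delta(j+1)$, and the other coordinates range over a set of volume at most $(2j)^K$. Summing over $j\ge1$ yields $\E Y_r(\delta)\le C\delta$ and $\E Y_r(\delta)^2\le C\delta$.

By Chebyshev's inequality, (a) fails at a given $\delta$ with probability at most $C/(m\delta)$. These bounds sum to at most $C/\sqrt m$ over the powers of two in $[m^{-1/2},1]$. The other values of $\delta$ follow because $Y_r$ is increasing in $\delta$.

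Part (b) concerns boundedly many averages of independent variables with bounded variances, so it fails with probability at most $C/m$. For (c), we have $\Prob(w_r\le t)\le K^2t$, and a union bound gives failure probability at most $K^2/\sqrt m$.

\subsection{The bound \eqref{opnorm}}
Fix $k$ and use the whitened coordinates $h=(h',h'')$ and the cone $\Cc$ of Section \ref{secone}, now with all $m$ rows in $A=[B\ \ G]$. Taking traces in (b) gives $\sum_r\nm{b_r}^2\le Cm$, so $\nm B\le C\sqrt m$. By the Chevet--Gordon inequality \cite{Gor85,Ver},
\[
\E\sup_{h\in\Cc\cap\Bc^n}\nm{Gh''}\le\sqrt m+\sqrt{m_k}\le2\sqrt m.
\]
This supremum is $1$-Lipschitz in $G$, so it is at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. Undoing the whitening changes only the constant, and a union bound over $k$ proves \eqref{opnorm}.\qed

\end{document}
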